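\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Granger noncausality from a single lag]{Granger noncausality from a single lag for diffusions with bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Granger noncausality between two blocks of a diffusion is a statement about all forecast horizons, while a discrete sample only gives access to multiples of the sampling step. In linear systems a causal link can vanish exactly at these horizons. We prove that, whatever the step, this cannot happen for a uniformly elliptic diffusion on $\re^d$ with bounded Lipschitz coefficients in any of three cases: the effect is scalar; the diffusion matrix of the effect, at one value of the cause, is $C^2$ and saturates at a constant upper bound in a cone (this includes additive noise); the coefficients are smooth and periodic and the drift is analytic. In these cases noncausality in law at one lag is equivalent to the absence of the cause from both the drift and the diffusion matrix of the effect. No reversibility, ergodicity or parametric form is needed.

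We also prove that volatility causality is never hidden for smooth elliptic diffusions on a torus and that, for bounded Lipschitz drift and nondegenerate additive noise, a direct link shows at some sampled horizon even in the presence of auxiliary variables. For stationary mixing models whose blocks fall under the three cases, a Bridge-type estimator then selects the autonomous subsystems consistently at any fixed step.
\end{abstract}

\maketitle

\section{Introduction}

One of the main uses of sparse estimation is to learn which components of a random system drive the others. For time series the usual notion is due to Granger \cite{gra}: $Y$ causes $X$ if it improves the forecast of $X$. When the system evolves in continuous time, the link of interest lies in the coefficients of a differential equation. The forecasts that can be checked against the data, on the other hand, are those at multiples of a sampling step $\Delta$, which the statistician rarely chooses.

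Consider first the linear model $\de Z_t=AZ_t\,\de t+\de W_t$, with $Z=(X,Y)$. The block $Y$ is absent from the equation of $X$ when the block $A_{XY}$ vanishes. The sampled process is an autoregression with matrix $e^{\Delta A}$, and the same block of this matrix can vanish although $A_{XY}\neq0$. The classical example (see \cite{phi} and \cite{hsa}) is
\begin{equation}\label{eq:ou}
A=\begin{pmatrix}-1&2\pi/\Delta\\-2\pi/\Delta&-1\end{pmatrix},\qquad e^{\Delta A}=e^{-\Delta}{\bf I}_2 .
\end{equation}
The two coordinates drive each other, and yet their samples are independent autoregressions. A causal analysis of sampled data can be trusted only if two properties hold:
\begin{itemize}
\item[i)] no spurious causality; i.e. if $Y$ is absent from the equation of $X$, it does not help to forecast $X$ at lag $\Delta$;
\item[ii)] no hidden causality; i.e. if $Y$ does not help to forecast $X$ at lag $\Delta$, it is absent from the equation of $X$.
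\end{itemize}
When $(X,Y)$ is the whole state of a diffusion, i) is immediate. This paper is about ii).

Noncausality in continuous time was developed in \cite{flo} and \cite{com}, where its global and instantaneous versions are compared; see \cite{boe} for a recent treatment of stochastic differential equations. The global version involves arbitrarily short horizons. The effects of sampling have been studied mainly for linear models. For instance, \cite{mcc} corrects spurious causality by fitting the continuous-time model, and \cite{bar} exhibits steps at which a link becomes very hard to detect. The authors of \cite{but} ask whether causal discovery has an analogue of the Nyquist rate. For reversible diffusions the generator is recovered from one transition operator by the spectral calculus, a fact which underlies the low-frequency theory of \cite{hsc}, \cite{ghr} and \cite{nic}. A system with one-way influences is typically not reversible, and then, as \eqref{eq:ou} shows, the logarithm of the transition operator is ambiguous.

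Our starting point is the work of De Gregorio and Iafrate \cite{dgi}. They introduce a Bridge-type estimator with oracle properties for the sparse diffusion
\begin{equation}\label{eq:sde}
\de Z_t=b(Z_t)\,\de t+\sigma(Z_t)\,\de W_t ,
\end{equation}
and they use it to recover Granger relations carried by the drift and by the volatility. Their theory needs a correct parametric model and $\Delta\to0$, while their definition of noncausality involves every horizon and their real data are daily. This raises the question whether these relations are visible at all when the step is fixed.

We prove ii) for every $\Delta>0$ in three nonparametric classes of uniformly elliptic diffusions with bounded Lipschitz coefficients (Theorem \ref{th:main}). If $X$ is scalar, nothing more is assumed. If $X$ is a vector, we need either a condition on its volatility at infinity, which additive noise and capped volatilities satisfy, or smooth periodic coefficients with analytic drift. In these classes there is no Nyquist limit for noncausality. To our knowledge, no result of this kind was available for nonreversible nonlinear diffusions at an arbitrary step.

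For the first two classes the proof reads the missing times off the far tails of the forecast distribution. A path that reaches a very distant half-space has an arrival time spread over many sampling steps. For this reason the discounted sum of the \emph{sampled} tail probabilities is almost an eigenfunction of the generator. Under noncausality it does not depend on the cause, so it almost solves the equation of $X$ with the cause frozen at any value. Letting the discount rate grow, we extract first the volatility and then the drift. The time averaging is a quantitative form of the zero--two law \cite{orn}, \cite{fog}. The use of the Harnack inequality to remove time dependence from positive solutions goes back to \cite{kor}, and the last step is the logarithmic transformation of large deviation theory \cite{eva}. The periodic case rests on a different, spectral argument.

Section \ref{sec2} fixes the setting, and Section \ref{sec3} states the results and discusses their assumptions. In Section \ref{sec4} we apply them to Bridge-type selection at a fixed step, and we treat separately the linear model of \cite{dgi}. The proofs are given in the last section.

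\section{Noncausality for discretely observed diffusions}\label{sec2}

Let $Z=(X,Y)$ solve \eqref{eq:sde} in $\re^d=\re^m\times\re^{d-m}$, $1\le m<d$. We call $X$ the effect and $Y$ the cause, and we write $z=(x,y)$ and $a:=\sigma\sigma'$. The drift of $X$ is denoted by $b_X$ and the upper left $m\times m$ block of $a$ by $a_X$. The noises of the two blocks may be correlated, and $X$ may feed back into $Y$. We write $\Prob_z$ and $\E_z$ when $Z_0=z$, and we set
$$P_t\varphi(z):=\E_z\varphi(Z_t),\qquad L:=\tfrac12\,a:\nabla^2+b\cdot\nabla ,$$
where $a:\nabla^2=\sum_{i,j}a_{ij}\partial_i\partial_j$.

\begin{definition}\label{def}
We say that $Y$ does not cause $X$ at lag $h>0$ if the law of $X_h$ under $\Prob_{(x,y)}$ does not depend on $y$, for every $x$. We say that $X$ is autonomous if $b_X$ and $a_X$ do not depend on $y$.
\end{definition}

Under the condition A1 below, the transition density is positive and continuous. Hence noncausality at lag $\Delta$ is the usual hypothesis of noncausality in law for the sampled series; that is, for $j\ge1$ and every bounded $f$,
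$$\E[f(X_{(j+1)\Delta})\mid Z_0,\dots,Z_{j\Delta}]=\E[f(X_{(j+1)\Delta})\mid X_0,\dots,X_{j\Delta}].$$
By the Markov property it extends to the lags $2\Delta,3\Delta,\dots$, but a priori to no others. It says that $(X_{j\Delta})_j$ is a Markov chain with one kernel for all values of $y$. It does not say that this chain is the skeleton of a diffusion. The definition used in \cite{dgi} involves conditional means at all horizons, and it is satisfied whenever $X$ is autonomous.

\section{Identification properties}\label{sec3}

Our basic assumption is the following.
\begin{itemize}
\item[A1.] The functions $b$ and $a$ are bounded and Lipschitz, and $a\ge c\,{\bf I}_d$ for some $c>0$.
\end{itemize}
It is combined with any one of three conditions on the effect.
\begin{itemize}
\item[B1.] $m=1$.
\item[B2.] For some $y_0$, the function $\bar a:=a_X(\cdot,y_0)$ is of class $C^2$ and saturates; i.e. there are a constant matrix $a_\infty$, a nonempty open cone $\Gamma\subset\re^m$ and $r_0>0$ such that $\bar a(x)\le a_\infty$ for $|x|\ge r_0$, with equality if moreover $x\in\Gamma$.
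\item[B3.] The functions $a$ and $b$ are $C^\infty$ and $\mathbb Z^d$-periodic, and $b_X$ is real analytic in $x$.
\end{itemize}

\begin{theorem}[One lag suffices]\label{th:main}
Assume A1 and one of B1, B2, B3, and let $\Delta>0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $Y$ does not cause $X$ at lag $\Delta$;
\item[(ii)] $Y$ does not cause $X$ at any lag $h>0$;
\item[(iii)] $X$ is autonomous.
\end{itemize}
\end{theorem}

The conditions B1 and B2 put no restriction beyond A1 on the drift, on the equation of $Y$, or on the way in which $a_X$ depends on $y$. In the periodic case the volatility can be identified without analyticity, and even if the process is only observed modulo $\mathbb Z^d$.

\begin{theorem}[Volatility causality on the torus]\label{th:torus}
Assume A1, let $a$ and $b$ be $C^\infty$ and $\mathbb Z^d$-periodic, and let $\Delta>0$. If the law of $X_\Delta$ modulo $\mathbb Z^m$ under $\Prob_{(x,y)}$ does not depend on $y$ for every $x$, then $a_X$ does not depend on $y$.
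\end{theorem}

The definition in \cite{dgi} also allows a third block $U$ of auxiliary variables. Then $Y$ may act on $X$ both directly and through $U$, and one could fear that the two contributions cancel at the sampled horizons. With additive noise they cannot.

\begin{theorem}[Auxiliary variables]\label{th:aux}
Let $Z=(X,U,Y)$ satisfy A1, let the block of $a$ corresponding to $(X,U)$ be constant, and let $\Delta>0$. If, for every integer $j\ge1$ and all $(x,u)$, the law of $X_{j\Delta}$ under $\Prob_{(x,u,y)}$ does not depend on $y$, then $b_X$ does not depend on $y$.
\end{theorem}

Replacing $\Delta$ with its multiples, we see that a direct link is visible at infinitely many sampled horizons.

\begin{remark}\label{rem:cap}
The condition B2 holds for additive noise, and whenever $\bar a$ is $C^2$ and constant outside a compact set. It also holds, for every choice of the block $X$, if
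$$\sigma(z)=\operatorname{diag}\big(\psi(\beta_{k0}+\beta_k\cdot z)\big)_{k\le d},$$
where $\psi$ is smooth, $0<\psi\le M$, and $\psi=M$ outside a bounded interval. This is a smooth, nondegenerate version of the capped volatility proposed in \cite{dgi}. Indeed, each entry of $\bar a$ is either constant or equal to its maximum $M^2$ outside a slab, and $\Gamma$ can be chosen so as to leave all these slabs.
\end{remark}

\begin{remark}
Neither the boundedness of the drift nor the ellipticity can simply be dropped. The example \eqref{eq:ou} has a scalar effect and a Lipschitz drift, and it satisfies (i) but not (iii). The same is true of the degenerate system with bounded coefficients
$$\de X_t=\cos Y_t\,\de t+\sqrt{2+\cos Y_t}\,\de W_t,\qquad \de Y_t=(2\pi/\Delta)\,\de t,$$
for which $X_\Delta\sim N(x,2\Delta)$. By contrast, if the drift of \eqref{eq:ou} is truncated outside a ball, however large, Theorem \ref{th:main} shows that the link reappears at lag $\Delta$.
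\end{remark}

\begin{remark}
The results concern exact noncausality. They give no lower bound on the size of a sampled effect, which may be very small. We do not know whether Theorem \ref{th:main} holds for vector effects under A1 alone, or for unbounded drifts with sublinear growth. We also do not know whether the conclusion of Theorem \ref{th:torus} extends to the drift.
\end{remark}

\section{Application to sparse stochastic differential equations}\label{sec4}

\subsection{Bridge-type selection for ergodic diffusions}
For a nonempty proper subset $I$ of $\{1,\dots,d\}$, let $Z^I$ be the corresponding block. We call $I$ autonomous if $Z^I$ is. When $a$ is diagonal, draw an arrow $j\to i$ if $b_i$ or $a_{ii}$ depends on $z_j$. A set is then autonomous exactly when it contains all the ancestors of its elements. Thus the autonomous sets determine which coordinates influence which others, directly or indirectly.

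Theorem \ref{th:main} allows these sets to be selected from $Z_0,Z_\Delta,\dots,Z_{n\Delta}$ with $\Delta$ fixed and with no model for the coefficients. Fix $I$, write $z=(x,y)$ with $x=z^I$, and put $\kappa_n:=n^{-1/(2d+2)}$. For $\xi\in\re^{|I|}$ define
\begin{align*}
M_n(z,\xi)&:=\frac1{n(2\kappa_n)^d}\sum_{j=0}^{n-1}{\bf 1}\{|Z_{j\Delta}-z|_\infty\le\kappa_n\}\exp\big(\mathrm i\,\xi\cdot Z^I_{(j+1)\Delta}\big),\\
\tilde\theta_{n,I}&:=\int 1\wedge\big|M_n(x,y,\xi)M_n(x,y',0)-M_n(x,y',\xi)M_n(x,y,0)\big|\,\de\mu ,
\end{align*}
where $\mu$ is the standard Gaussian law of $(x,y,y',\xi)$. In the spirit of \cite{dgi}, for $q\in(0,1]$ we set
\begin{equation}\label{eq:bridge}
\hat\theta_n\in\arg\min_\theta\sum_I\big[(\theta_I-\tilde\theta_{n,I})^2+\lambda_n|\theta_I|^q\big].
\end{equation}

\begin{theorem}[Selection consistency at a fixed step]\label{th:sel}
Assume A1, and suppose that every block $Z^I$ satisfies B1 or B2. Let $(Z_{j\Delta})_j$ be stationary, with summable strong mixing coefficients. If $\lambda_n\to0$ and $\lambda_n\kappa_n^{q-2}\to\infty$, then with probability tending to one
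$$\{I:\hat\theta_{n,I}=0\}=\{I:I\text{ is autonomous}\}.$$
\end{theorem}

The stationary solution exists and has the required mixing property if $z\cdot b(z)\le-c|z|$ for large $|z|$ (see \cite{ver}). The theorem therefore covers all such drifts satisfying A1, combined with additive noise or with the volatilities of Remark \ref{rem:cap}. The case B3 is omitted because periodic diffusions have no stationary law on $\re^d$.

\subsection{The linear model}
The experiments of \cite{dgi} use the equation
\begin{equation}\label{eq:lin}
\de Z_t=(\alpha_0+AZ_t)\,\de t+\operatorname{diag}(\beta_0+BZ_t)\,\de W_t,
\end{equation}
which does not satisfy A1 in general. Here an elementary argument shows that a resonance like that in \eqref{eq:ou} is the only way to hide a link, including a link in the volatility.

\begin{proposition}\label{pr:lin}
If no two eigenvalues of $A$ differ by a nonzero multiple of $2\pi\mathrm i/\Delta$, then the statements (i), (ii) and (iii) of Theorem \ref{th:main} are equivalent for \eqref{eq:lin}.
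\end{proposition}

In particular, this applies at every step to the triangular system simulated in \cite{dgi}.

\section{Proofs}\label{sec5}

After a change of time scale we may take $\Delta=1$. The letter $C$ denotes constants which may change from line to line and never depend on the large parameters $\lambda$, $\Lambda$ or $n$.

Under A1, the function $P_t\varphi$ is a classical solution of $\partial_tu=Lu$ for $t>0$ and bounded Borel $\varphi$. We use two standard estimates, valid for all $\tau\in(0,1]$ with the same constant. The first is the Harnack inequality \cite{kry}: for $\varphi\ge0$,
\begin{equation}\label{eq:H}
P_s\varphi(z')\le CP_t\varphi(z)\qquad\text{if }s\ge\tau,\quad\tau\le t-s\le2\tau,\quad|z-z'|\le\sqrt\tau .
\end{equation}
The second follows from the interior Schauder estimates \cite{fri} and the fact that the coefficients do not depend on time. If $\partial_sw=(L-\tau^{-1})w$ in $Q=(s-\tau,s]\times\{z':|z'-z|<\sqrt\tau\}$, then
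\begin{equation}\label{eq:S}
\tau^{1/2}|\nabla w(s,z)|+\tau^2|\partial_s^2w(s,z)|\le C\sup_Q|w| .
\end{equation}
In the next four lemmas A1 is in force, $\lambda$ is a large integer, $\tau:=1/\lambda$ and $T_t:=e^{-\lambda t}P_t$.

\begin{lemma}\label{lem1}
Let $h$ be a bounded positive Borel function with $T_th\le h$ for all $t\ge0$. If $|\varphi|\le h$, then
$$|T_{t+s}\varphi-T_t\varphi|\le C(\lambda/t)^{1/2}h,\qquad t>0,\quad0\le s\le1,$$
where $C$ does not depend on $h$.
\end{lemma}

\begin{proof}
We use the norm $\sup|\varphi|/h$, for which every $T_t$ is a contraction. Fix a smooth probability density $\chi$ supported in $[1,2]$, with finite Fisher information $\mathcal I$. Put $\chi_\tau(r):=\tau^{-1}\chi(r/\tau)$ and $M:=\int\chi_\tau(r)T_r\,\de r$.

By \eqref{eq:H} there is $c\in(0,1)$, independent of $\lambda$, such that $N:=T_{3\tau}-cM$ is a positive operator. Since $T_rh$ is nonincreasing in $r$, we have $T_{3\tau}h\le Mh\le h$. Hence $Nh\le(1-c)h$; that is, $\|N\|\le1-c$.

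The Fisher information of the convolution power $\chi_\tau^{*k}$ is at most $\lambda^2\mathcal I/k$ (see \cite{sta}). Therefore, for $k\ge1$,
$$\|(T_s-1)M^k\|\le\int|\chi_\tau^{*k}(r-s)-\chi_\tau^{*k}(r)|\,\de r\le s\int|(\chi_\tau^{*k})'(r)|\,\de r\le\frac{C\lambda}{\sqrt{k+1}},$$
and the final bound is trivial for $k=0$. All these operators commute. With $n:=\lfloor t/(3\tau)\rfloor$, the binomial formula for $T_{3n\tau}=(cM+N)^n$ and Jensen's inequality give
$$\|(T_s-1)T_t\|\le\sum_{k=0}^n\binom nkc^k(1-c)^{n-k}\frac{C\lambda}{\sqrt{k+1}}\le\frac{C\lambda}{\sqrt{c(n+1)}} .$$
Since $n+1\ge\lambda t/3$, the claim follows.
\end{proof}

We call a unit vector $e\in\re^m$ \emph{silent} if, for every integer $j\ge1$ and every $x$, the law of $e\cdot X_j$ under $\Prob_{(x,y)}$ does not depend on $y$. Under (i) every unit vector is silent.

\begin{lemma}\label{lem2}
Let $e$ be silent. For large $\lambda$ there is a $C^2$ function $g:\re^m\to(0,1]$, with $g(\lambda^9e)\ge\exp(-C\lambda^{17/2})$, such that
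\begin{equation}\label{eq:approx}
|\nabla g(x)|\le C\lambda^{1/2}g(x),\qquad\Big|\tfrac12a_X(x,y):\nabla^2g(x)+b_X(x,y)\cdot\nabla g(x)-\lambda g(x)\Big|\le Cg(x)
\end{equation}
for all $y$ and all $x$ with $e\cdot x\le\lambda^9+3$.
\end{lemma}

\begin{proof}
Let $R:=\lambda^9+2\lambda^8$ and $f(z):={\bf 1}\{e\cdot x\ge R\}$. Define
$$w(s,\cdot):=\sum_{j\ge1}T_{j+s}f\quad(s>-1),\qquad g:=w(0,\cdot),\qquad h:=\int_0^1w(s,\cdot)\,\de s=\int_1^\infty T_tf\,\de t .$$
Then $\partial_sw=(L-\lambda)w$, $0<g\le1$ and $T_th\le h$. Since $e$ is silent, $g$ depends only on $x$. We show that, far from the support of $f$, the function $w$ hardly depends on $s$.

Integrating \eqref{eq:H} in time, and summing over $j$ for the second inequality, we get
\begin{equation}\label{eq:hh}
h(z')\le Ch(z)\quad\text{if }|z-z'|\le\sqrt\tau,\qquad\qquad g\le C\lambda h .
\end{equation}
If $e\cdot x\ge R+C_0$, with $C_0$ a large constant, then $P_tf(z)\ge1/2$ for $t\in[1,2]$, so that $h(z)\ge e^{-2\lambda}/2$. Let $r:=R-e\cdot x$. By chaining the first inequality in \eqref{eq:hh}, we obtain
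\begin{equation}\label{eq:hlow}
h(z)\ge\exp(-C\lambda^{1/2}r)\qquad\text{if }r\ge\lambda .
\end{equation}

Put $J:=\lambda^7$ and, for $s\in[-1/2,1]$, write
$$w(s,\cdot)=\sum_{j=1}^JT_{j+s}f+T_{J+s}g .$$
Let $r\ge\lambda^8$. As $b$ and $a$ are bounded, the exponential inequality for continuous martingales bounds the finite sum by
$$J\exp\big(-r^2/(CJ)\big)\le J\exp(-\lambda r/C).$$
By \eqref{eq:hlow}, this is at most $\lambda^{-2}h(z)$ for large $\lambda$. Lemma \ref{lem1} and \eqref{eq:hh} give
$$|T_{J+s}g-T_Jg|\le C\lambda(\lambda/J)^{1/2}h=C\lambda^{-2}h .$$
Consequently
\begin{equation}\label{eq:flat}
|w(s,z)-g(x)|\le C\lambda^{-2}h(z),\qquad-\tfrac12\le s\le1,\quad r\ge\lambda^8 .
\end{equation}
Integration over $s\in[0,1]$ yields $|h-g|\le C\lambda^{-2}h$ on the same set. There we thus have $g\ge h/2$ and $w\le2h$. The lower bound on $g(\lambda^9e)$ now follows from \eqref{eq:hlow}.

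Let $e\cdot x\le\lambda^9+3$. From \eqref{eq:S} and \eqref{eq:hh} we get $|\nabla g|\le C\lambda^{1/2}h$, and $|\partial_s^2w|\le C\lambda^2h$ for $s\in[0,1]$. By Taylor's formula and \eqref{eq:flat},
$$|(L-\lambda)g|=|\partial_sw(0,z)|\le\lambda^2|w(\lambda^{-2},z)-w(0,z)|+\lambda^{-2}\sup_{0\le s\le1}|\partial_s^2w(s,z)|\le Ch\le2Cg .$$
Since $g$ does not depend on $y$, this is \eqref{eq:approx}.
\end{proof}

For a silent $e$ we set
$$\phi_\lambda:=(2\lambda)^{-1/2}\log\big(g/g(0)\big).$$
By \eqref{eq:approx}, $|\nabla\phi_\lambda|\le C$ on half-spaces that increase to $\re^m$. Along a subsequence, which we fix, $\phi_\lambda$ converges locally uniformly to a Lipschitz function $\Phi=\Phi_e$. Let $D\Phi(x)$ be the set of limits of $\nabla\Phi(x_k)$, where $x_k\to x$ runs through points of differentiability. This set is nonempty by Rademacher's theorem.

\begin{lemma}\label{lem3}
For every $y$, the function $v=-\Phi$ is a viscosity solution of $(\nabla v)'a_X(x,y)\nabla v=1$ in $\re^m$, and
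\begin{equation}\label{eq:eik}
\xi'a_X(x,y)\xi=1,\qquad x\in\re^m,\quad\xi\in D\Phi(x).
\end{equation}
If $a_X$ does not depend on $y$, then also, for all $y,y'$,
\begin{equation}\label{eq:tr}
\big(b_X(x,y)-b_X(x,y')\big)\cdot\xi=0,\qquad x\in\re^m,\quad\xi\in D\Phi(x).
\end{equation}
\end{lemma}

\begin{proof}
Dividing the second inequality in \eqref{eq:approx} by $\lambda g$, we find
$$(\nabla\phi_\lambda)'a_X\nabla\phi_\lambda-1+(2\lambda)^{-1/2}\big(a_X:\nabla^2\phi_\lambda+2b_X\cdot\nabla\phi_\lambda\big)=O(\lambda^{-1}).$$
The first claim is then the stability of viscosity solutions under vanishing viscosity \cite{bcd}. If $a_X$ does not depend on $y$, subtracting the equations at $y$ and $y'$ gives
$$\big(b_X(x,y)-b_X(x,y')\big)\cdot\nabla\phi_\lambda=O(\lambda^{-1/2}),$$
which also passes to the limit in the viscosity sense. A viscosity solution of a first order equation satisfies it at every point of differentiability. The continuity of the coefficients extends both identities to $D\Phi(x)$.
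\end{proof}

It remains to produce enough vectors $\xi$. Under B2, let $\rho$ be the distance of the complete Riemannian metric $\bar a^{-1}$ on $\re^m$. Let $\gamma_{x,\xi}$ be the geodesic starting from $x$ with velocity $\bar a(x)\xi$.

\begin{lemma}\label{lem4}
Assume B2 with $a_\infty={\bf I}_m$, and let $e\in\Gamma$ be silent. For every $x$ there are $\xi\in D\Phi_e(x)$ and an integer $t\ge1$ such that $\dot\gamma_{x,\xi}(t)=e$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_\lambda$, $\delta:=\lambda^{-1/4}$, $H:=\{x:e\cdot x<\lambda^9\}$ and $\hat x:=x/|x|$. Fix $\alpha\in(0,1/4)$ such that $|\hat x-e|\le2\alpha$ implies $x\in\Gamma$. From \eqref{eq:approx} at $y=y_0$ we have
\begin{equation}\label{eq:two}
(\lambda-C\lambda^{1/2})g\le\tfrac12\bar a:\nabla^2g\le(\lambda+C\lambda^{1/2})g\qquad\text{if }e\cdot x\le\lambda^9+3 .
\end{equation}
We shall use the maximum principle for $\frac12\bar a:\nabla^2-\nu$, with $\nu>0$, on bounded domains.

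\emph{Step 1. For every bounded open set $\Omega\subset H$ and every $x\in\Omega$, there is $x'\in\partial\Omega$ with}
\begin{equation}\label{eq:up}
\phi(x')\ge\phi(x)+(1-C\delta)|x'-x|-C .
\end{equation}
Choose a smooth function $\eta$ with $\eta(0)=0$, $0\le\eta'\le1$, $|\eta''|\le C$ and $\eta(r)\ge r-C$, such that $\eta'$ vanishes on $[0,1]$ and on $[|x|-r_0,|x|+r_0]$. The constants can be taken independent of $x$. Put $\psi:=\exp(k\eta(|\cdot-x|))$, with $k:=\sqrt{2\lambda}-C_1$.

Since $\bar a\le{\bf I}_m$ wherever $\nabla\psi\ne0$, for a large constant $C_1$ and all large $\lambda$ we get
$$\tfrac12\bar a:\nabla^2\psi\le(\tfrac12k^2+Ck)\psi\le(\lambda-C\lambda^{1/2})\psi .$$
Let $x'$ maximize $g/\psi$ on $\partial\Omega$. The maximum principle and \eqref{eq:two} give $g(x)\le g(x')/\psi(x')$, which implies \eqref{eq:up}.

\emph{Step 2. If $x\in\overline H$ and $|\hat x-e|\le\alpha$, then}
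\begin{equation}\label{eq:down}
\phi(x)\le(1+C\delta)|x|+C .
\end{equation}
Let $x'\in\overline H$ be such that $\bar a={\bf I}_m$ on the ball of radius $2$ around $x'$. On the annulus $\delta\le|\cdot-x'|\le1+\delta$ consider
$$\psi:=e^{-k|\cdot-x'|}-e^{-k(1+\delta)},\qquad k:=\sqrt{2\lambda}\,(1+C_1\delta).$$
Since $\lambda\delta=\lambda^{1/2}/\delta=\lambda^{3/4}$, for a large constant $C_1$ and all large $\lambda$ we have
$$\tfrac12\bar a:\nabla^2\psi\ge\Big(\frac{k^2}2-\frac{(m-1)k}{2\delta}\Big)\psi\ge(\lambda+C\lambda^{1/2})\psi .$$
On the inner sphere $\psi\le1$ and $g\ge g(x')e^{-C\lambda^{1/2}\delta}$, while $\psi=0$ on the outer sphere. Hence $g\ge g(x')e^{-C\lambda^{1/2}\delta}\psi$ on the whole annulus. At distance one from $x'$ we have $\psi\ge e^{-k}/2$, so that
$$\phi(x')\le\phi(x'')+1+C\delta\qquad\text{if }|x''-x'|=1 .$$
We apply this bound to unit steps along the segment $[0,x]$. It is available except on a part of bounded length, where we use $|\nabla\phi|\le C$. Since $\phi(0)=0$, \eqref{eq:down} follows.

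The bounds $g\le1$ and $g(\lambda^9e)\ge\exp(-C\lambda^{17/2})$, together with \eqref{eq:down}, also show that
\begin{equation}\label{eq:top}
\sup_{\re^m}\phi\le\phi(\lambda^9e)+C\lambda^8\le(1+C\delta)\lambda^9 .
\end{equation}

\emph{Step 3. For every $N$, if $|x|\to\infty$ with $\Phi(x)\ge|x|-N$, then $\hat x\to e$.}
In this step the constants may depend on $N$ and $\alpha$. Fix $x_1$ with $|x_1|\ge1$ and $\Phi(x_1)\ge|x_1|-N$. Take $\lambda$ in our subsequence so large that $x_1\in H$ and $\phi(x_1)\ge|x_1|-N-1$.

As long as $x_j\in H$, let $x_{j+1}$ be the point given by Step 1 for $x=x_j$ and $\Omega=H\cap\{|\cdot|<2|x_j|\}$. Then $|x_j|=2^{j-1}|x_1|$ while $x_j\in H$, and
\begin{equation}\label{eq:chain}
\phi(x_j)\ge(1-C\delta)\ell_j-Cj,\qquad\ell_j:=|x_1|+\sum_{i<j}|x_{i+1}-x_i|\ge|x_j| .
\end{equation}
By \eqref{eq:top}, the sequence reaches $\partial H$ at an index $k\le C\log\lambda$, and $|x_k|\le(1+C\delta)\lambda^9$. As $e\cdot x_k=\lambda^9$, we obtain $|\hat x_k-e|\le C\sqrt\delta$.

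We now go backwards. Suppose that $j<k$ and $|\hat x_{j+1}-e|\le\alpha$. Since $|x_{j+1}|\le2|x_j|$, the bounds \eqref{eq:down} and \eqref{eq:chain} give $\ell_{j+1}-|x_{j+1}|\le C(\delta|x_j|+j)$. On the other hand,
$$\ell_{j+1}\ge|x_j|+(x_{j+1}-x_j)\cdot\hat x_{j+1}=|x_{j+1}|+\tfrac12|x_j|\,|\hat x_j-\hat x_{j+1}|^2 .$$
Therefore
$$|\hat x_j-\hat x_{j+1}|\le C\sqrt\delta+C\big(j2^{-j}/|x_1|\big)^{1/2}.$$
The sum of these bounds over $j<k$, plus the bound for $|\hat x_k-e|$, is at most $C\sqrt\delta\log\lambda+C|x_1|^{-1/2}$. This is smaller than $\alpha$ if $|x_1|$ is large and then $\lambda$ is large. So the backward induction continues down to $j=1$, and $|\hat x_1-e|\le\alpha$. Since $\alpha$ may be arbitrarily small, the claim is proved.

\emph{Step 4.} By Lemma \ref{lem3} and the representation formula for viscosity solutions of the eikonal equation \cite{bcd}, the function $\Phi$ is $1$-Lipschitz for $\rho$, and
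$$\max\{\Phi(x''):\rho(x',x'')=t\}=\Phi(x')+t,\qquad x'\in\re^m,\quad t>0 .$$
Let $\Phi$ be differentiable at $x'$, with $|x'-x|\le1$. Along a minimizing geodesic from $x'$ to a maximizer, $\Phi$ increases at unit rate. The initial velocity of this geodesic is therefore $\bar a(x')\nabla\Phi(x')$, whatever $t$ is. Thus $\gamma:=\gamma_{x',\nabla\Phi(x')}$ satisfies
$$\Phi(\gamma(t))-\Phi(x')=t=\rho(x',\gamma(t)),\qquad t\ge0 .$$
Ellipticity gives $|\gamma(t)-x'|\ge t/C$. Since $\bar a\le{\bf I}_m$ outside a ball, we also have $\rho(x',\gamma(t))\ge|\gamma(t)|-C$, and so $\Phi(\gamma(t))\ge|\gamma(t)|-N$, with $N$ independent of $x'$.

By Step 3, the direction of $\gamma(t)$ tends to $e$, uniformly in $x'$. Hence there is an integer $t_0$, independent of $x'$, after which $\gamma$ stays in $\Gamma\cap\{|\cdot|>r_0\}$. There the metric is Euclidean, so $\gamma$ is a half-line with unit speed, and its velocity must be $e$. We conclude by letting $x'\to x$ along a sequence for which $\nabla\Phi(x')$ converges, and using the continuity of the geodesic flow.
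\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $X$ is autonomous, it solves a well-posed martingale problem of its own, so (iii) implies (ii). Clearly (ii) implies (i). Assume (i). Then every unit vector is silent.

\emph{Case B1.} Take any $x$ and $\xi\in D\Phi(x)$. By \eqref{eq:eik}, $\xi\ne0$ and $a_X(x,y)=\xi^{-2}$ for all $y$. Hence $a_X$ does not depend on $y$, and \eqref{eq:tr} shows the same for $b_X$.

\emph{Case B2.} We may assume that $m\ge2$ and, after a linear change of the variable $x$, that $a_\infty={\bf I}_m$. Fix $x$. Let $\Xi$ be the set of vectors $\xi$ supplied by Lemma \ref{lem4} as $e$ runs through the unit vectors of $\Gamma$. It lies in the ellipsoid $\{\xi:\xi'\bar a(x)\xi=1\}$.

Since $\bar a\in C^2$, each of the countably many maps $\xi\mapsto\dot\gamma_{x,\xi}(t)$, $t\in\mathbb N$, is Lipschitz on this ellipsoid. The images of $\Xi$ under these maps cover an open subset of the unit sphere. Therefore $\Xi$ is not null for the $(m-1)$-dimensional Hausdorff measure. However, a nonzero linear or quadratic form vanishes only on a null subset of the ellipsoid.

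By \eqref{eq:eik}, the form $\xi'(a_X(x,y)-\bar a(x))\xi$ vanishes on $\Xi$, so $a_X(x,y)=\bar a(x)$ for all $y$. As $x$ is arbitrary, \eqref{eq:tr} applies, and the same argument gives $b_X(x,y)=b_X(x,y')$.

\emph{Case B3.} By Theorem \ref{th:torus}, whose proof below is independent of the preceding arguments, $a_X$ does not depend on $y$. For $i\le m$, the operator $L_i:=e^{-x_i}Le^{x_i}$ is elliptic on the torus $\mathbb T^d$, and its semigroup is compact and has a positive kernel. By the Krein--Rutman theorem, it has a simple dominant eigenvalue with a smooth positive eigenfunction $\varphi_i$. Up to normalizing constants, $\varphi_i$ is the limit of
$$e^{jL_i}1(z)=e^{-x_i}\,\E_z\exp(X_j^i)$$
as the integer $j$ tends to infinity. By (i), $\varphi_i$ does not depend on $y$.

Thus $u_i:=e^{x_i}\varphi_i(x)$ is an eigenfunction of $L$. Subtracting its equations at $y$ and $y'$, we get
$$\big(b_X(x,y)-b_X(x,y')\big)\cdot\nabla\log u_i(x)=0,\qquad i=1,\dots,m .$$
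The map $x\mapsto(\log u_i(x))_{i\le m}$ is the identity plus a periodic map. Its Jacobian determinant has mean one, and so is nonzero on an open set. There $b_X(\cdot,y)=b_X(\cdot,y')$, and by analyticity the equality holds everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:torus}]
We work in the complex space $L^2(\mathbb T^d)$, and we denote by $\|\cdot\|_p$ the Schatten norms. For a compact operator $K$ with spectral radius $r(K)$, and $1<p<\infty$, we have
\begin{equation}\label{eq:mat}
\|K\|\le r(K)+C_p\|\im K\|_p,\qquad\im K:=(K-K^*)/(2\mathrm i).
\end{equation}
Indeed, in finite dimension the Schur form of $K$ is a diagonal matrix plus $2\mathrm i$ times the strictly upper triangular part of $\im K$. Triangular truncation is bounded for $\|\cdot\|_p$, uniformly in the dimension \cite{gk2}. The general case follows by finite-dimensional compression and the upper semicontinuity of the spectral radius.

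Let $S:=1-\frac12\operatorname{div}(a\nabla)$ and $G:=c-L=S+D$. Here $D$ is a first order operator, and $c$ is so large that $\operatorname{Re}\langle Gu,u\rangle\ge\frac12\langle Su,u\rangle$. Then
\begin{equation}\label{eq:sub}
\|Du\|\le C\langle Su,u\rangle^{1/2}\le C\|Gu\|^{1/2}\|u\|^{1/2},\qquad\|G^{-1}\|_d<\infty .
\end{equation}
In particular, the eigenvalues $\zeta$ of $G$ satisfy $|\im\zeta|\le C(\operatorname{Re}\zeta)^{1/2}$. Let $E_\Lambda$ and $F_\Lambda$ be the range and the kernel of the Riesz projection onto the eigenvalues with $\operatorname{Re}\zeta\le\Lambda$. By Weyl's inequality, $\dim E_\Lambda\le C\Lambda^d$.

Since $S^{-1}$ is self-adjoint and in a Schatten class, and $D^*S^{-1}$ is compact, Keldysh's theorem \cite[Chapter V]{gk1} shows that the root vectors of $G^*$ are complete. Thus the spaces $F_\Lambda$ decrease to $\{0\}$, and the norm of any compact operator restricted to $F_\Lambda$ tends to zero as $\Lambda\to\infty$.

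\emph{Step 1.} Apply \eqref{eq:mat} with $p=4d$ to $K=G|_{E_\Lambda}$, and put $\nu:=\|K\|$. By \eqref{eq:sub}, $\|\im K\|\le C\nu^{1/2}$. Hence
$$\nu\le\Lambda+C\Lambda^{1/2}+C\Lambda^{1/4}\nu^{1/2},$$
so that $\nu\le(1+o(1))\Lambda$. Using \eqref{eq:sub} again, we get
\begin{equation}\label{eq:E}
\|Su\|\le(1+o(1))\Lambda\|u\|,\qquad u\in E_\Lambda .
\end{equation}

\emph{Step 2.} Now take $K=G^{-1}|_{F_\Lambda}$. Then $r(K)\le1/\Lambda$ and $\nu:=\|K\|\to0$. For $f\in F_\Lambda$ and $u=Kf$,
$$|\im\langle Kf,f\rangle|\le\|Du\|\,\|u\|\le C\nu^{3/2}\|f\|^2 .$$
Interpolation between this bound and $\|\im K\|_d\le C$ gives $\|\im K\|_{4d}\le C\nu^{9/8}$. By \eqref{eq:mat}, $\nu\le\Lambda^{-1}+C\nu^{9/8}$, and therefore $\nu\le(1+o(1))/\Lambda$.

We have $S^{-1}f=u+S^{-1}Du$, where $u\in F_\Lambda$ and $S^{-1}D$ extends to a compact operator. It follows that $\|S^{-1}f\|\le(1+o(1))\|f\|/\Lambda$. Since $\|f\|^4\le\langle Sf,f\rangle\langle S^{-1}f,f\rangle$, we obtain
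\begin{equation}\label{eq:F}
\langle Sf,f\rangle\ge(1-o(1))\Lambda\|f\|^2,\qquad f\in F_\Lambda\cap H^1(\mathbb T^d).
\end{equation}

\emph{Step 3.} Let $V$ be the closed subspace of functions of $x$ only. By hypothesis it is invariant under the compact operator $e^{-G}=e^{-c}P_1$. The resolvent set of this operator is connected, so $V$ is invariant under its resolvent and its Riesz projections. Our projection onto $E_\Lambda$ is the one associated with the eigenvalues of $e^{-G}$ of modulus at least $e^{-\Lambda}$. Hence
$$V=(V\cap E_\Lambda)\oplus(V\cap F_\Lambda).$$

Let $N_1$ and $N_2$ be the eigenvalue counting functions of the forms $\langle Sf,f\rangle$ and $\|Sf\|^2$, restricted to $V$. For $\varepsilon>0$ and large $\Lambda$, the min--max principle, \eqref{eq:F} and \eqref{eq:E} give
$$N_1\big((1-\varepsilon)\Lambda\big)\le\dim(V\cap E_\Lambda)\le N_2\big((1+\varepsilon)\Lambda^2\big).$$
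The two forms define elliptic self-adjoint operators on $\mathbb T^m$, of orders $2$ and $4$, with principal symbols
$$p_k(x,\xi)=\int_{\mathbb T^{d-m}}\big(\tfrac12\xi'a_X(x,y)\xi\big)^k\,\de y,\qquad k=1,2 .$$
Weyl's law \cite{shu} states that $N_k(\Lambda^k)\sim(2\pi)^{-m}\operatorname{vol}\{p_k\le1\}\,\Lambda^{m/2}$. Therefore
$$\operatorname{vol}\{p_1\le1\}\le\operatorname{vol}\{p_2\le1\}.$$
But $p_2\ge p_1^2$, and both sides are continuous and homogeneous in $\xi$. Thus $p_2=p_1^2$. By the equality case of the Cauchy--Schwarz inequality, $\xi'a_X(x,y)\xi$ does not depend on $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:aux}]
We apply the lemmas with the block $(X,U)$ in the role of the effect. After a linear change of its coordinates, its diffusion matrix is the identity. So B2 holds with $\Gamma$ equal to the whole space, and the geodesics are straight lines.

Every nonzero linear function of the original block $X$ is, up to a factor, the scalar product of the new coordinates with a silent vector $e$. Lemma \ref{lem4} gives $e\in D\Phi_e$ at every point. By \eqref{eq:tr}, the drift of this linear function does not depend on $y$.
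\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sel}]
Under A1 the stationary law has a bounded, continuous and positive density $\pi$. The function $\Psi(z,\xi):=\E_z\exp(\mathrm i\,\xi\cdot Z^I_1)$ is Lipschitz in $z$, uniformly in $\xi$, by the interior gradient estimate. The mixing assumption gives
$$\operatorname{Var}M_n(z,\xi)\le Cn^{-1}\kappa_n^{-2d}=C\kappa_n^2 .$$
Let $\pi_n(z)$ be the average of $\pi$ over the cube of side $2\kappa_n$ centred at $z$. Then $M_n(z,\xi)=\pi_n(z)\Psi(z,\xi)+O(\kappa_n)$ in $L^2$, uniformly in $(z,\xi)$. It follows that
$$\tilde\theta_{n,I}=\int1\wedge\big(\pi_n(x,y)\pi_n(x,y')\,|\Psi(x,y,\xi)-\Psi(x,y',\xi)|\big)\,\de\mu+O_p(\kappa_n).$$
If $I$ is autonomous, the integral is zero. Otherwise, by Theorem \ref{th:main} and continuity, it converges to a positive limit.

The problem \eqref{eq:bridge} separates over $I$. By scaling, there is $c_q>0$ such that $\hat\theta_{n,I}=0$ if $\tilde\theta_{n,I}<c_q\lambda_n^{1/(2-q)}$, and $\hat\theta_{n,I}\ne0$ if the reverse strict inequality holds. This threshold tends to zero, and its ratio to $\kappa_n$ tends to infinity. The result follows.
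\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lin}]
Only the implication from (i) to (iii) needs a proof. The mean of $X_1$ does not depend on $y$, so $(e^A)_{XY}=0$. The exponential is injective on the spectrum of $A$, hence $A$ is a polynomial in $e^A$, and $A_{XY}=0$.

Let $B_k$ be the $k$-th row of $B$ and $e_k$ the $k$-th basis vector of $\re^m$. Variation of constants and the It\^o isometry give, for some $c>0$,
\begin{align*}
\E_z|X_1-\E_zX_1|^2&=\sum_{k\le m}\int_0^1|e^{(1-s)A_{XX}}e_k|^2\,\E_z(\beta_{0,k}+B_kZ_s)^2\,\de s\\
&\ge c\sum_{k\le m}\int_0^1(\beta_{0,k}+B_k\E_zZ_s)^2\,\de s .
\end{align*}
The left-hand side does not depend on $y$, while $\E_zZ_s$ is affine in $z$ with linear part $e^{sA}$. Therefore $B_ke^{sA}(0,y)'=0$ for all $y$, all $k\le m$ and all $s\in[0,1]$. Taking $s=0$ gives $B_{XY}=0$.
\end{proof}

\end{document}
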